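\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vp}{v_{\mathrm{path}}}
\newcommand{\ve}{v_{\mathrm{eff}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf An Integral Test for the Efficiency of Unbiased Estimators of\\[1mm] Discounted Cost in L\'evy-Type Models}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study whether the best unbiased estimator of an expected infinite-horizon discounted cost is as accurate as the best biased one. The data are $n$ simulated paths, each truncated at an independent random horizon, and the cost rate is smooth and bounded. The reference model is a L\'evy process with exponent $\Psi$ that has transition densities and is transient or integrable. Unbiasedness, with locally bounded variance, is required under all smooth bounded state-dependent changes of its drift and jump intensity. The answer is decided by $\int|1+\Psi|^{-2}$. If this integral is finite, unbiased estimators built from the intersections of different paths come arbitrarily close to the semiparametric efficiency bound as $n\to\infty$. If it is infinite, then for every $n$ the least variance of an unbiased estimator is that of estimators which treat each path separately, while biased estimators still approach the efficiency bound. For Brownian models the first case occurs exactly in dimensions $d\le3$. In exponential L\'evy examples the ratio of the two work-variance products is unbounded, even when the horizon distribution is optimized.
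\end{abstract}

\section{Introduction}\label{s1}

\emph{Motivation and Problem Formulation.}
Let $X$ be a Markov process in $\R^d$, let $c>0$ be a discount rate, and put
\[
Y:=\int_0^\infty e^{-ct}f(X_t)\,dt,\qquad \alpha:=\E[Y].
\]
A simulation must stop in finite time. If it stops at an independent random horizon $N$ with distribution $Q$, then
\begin{equation}\label{I0}
I^0:=\int_0^N\frac{e^{-ct}f(X_t)}{Q(N>t)}\,dt
\end{equation}
is unbiased for $\alpha$. \citet{CFPZ} found the best $Q$ for this estimator and compared the result with truncation at a fixed time. Their comparison sets one unbiased formula against one biased formula. Neither formula uses the Markov property, although paths that visit the same state carry information about each other's futures. This leaves the underlying question open:
\begin{quote}
\textit{How small can the variance of an unbiased estimator be, and can a biased estimator do better with the same simulated paths?}
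\end{quote}

The question has content only relative to a family of models, since for a single model the constant $\alpha$ is unbiased. We start from a L\'evy process with exponent $\Psi$, the log-price in the main example of \citet{CFPZ}, and let its drift and jump intensity be changed in a smooth, bounded, state-dependent way. An estimator is any function of $n$ truncated paths, where $n$ is fixed in advance. It may be tuned to one model. To count as unbiased, it must have the right mean under all of them, with locally bounded variance. We take $f$ smooth and bounded, and we assume that the L\'evy process has transition densities and is transient or has a finite mean. The horizon must have a finite mean and satisfy $\int_0^\infty e^{-2ct}Q(N>t)^{-1}dt<\infty$.

Two variances per path arise. The first, $\vp$, is the best that can be had by adding a control variate for the truncation to each copy of \eqref{I0}. The second, $\ve\le\vp$, is the Cram\'er--Rao bound for the family. We show that biased estimators can always approach $\ve$. For unbiased estimators the outcome is governed by
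\begin{equation}\label{test}
\J:=\int_{\R^d}\frac{dy}{|1+\Psi(y)|^2}.
\end{equation}
If $v_n$ denotes the infimum of $n\Var(Z)$ over all unbiased estimators $Z$, then at every model of the family
\begin{equation}\label{main}
\lim_{n\to\infty}v_n=\ve\quad\text{if }\J<\infty,
\qquad\qquad
v_n=\vp\ \text{ for every }n\quad\text{if }\J=\infty .
\end{equation}
The integral \eqref{test} is the classical test for independent paths to meet. At a meeting point, two paths have futures with the same law under every model, and this produces new control variates. When paths never meet, we prove that no substitute exists.

\emph{Related Literature.}
Random horizons for time integrals go back to \citet{G83} and \citet{FG}. General debiasing schemes are due to \citet{McL} and \citet{RG}, and \citet{CFPZ} and \citet{Kah} optimize the randomization within a given scheme. \citet{Vih} shows that suitable unbiased schemes asymptotically match multilevel Monte Carlo. These results do not bound the variance of all unbiased estimators.

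The distinction between $\vp$ and $\ve$ is known in discrete time. \citet{KU} derive efficiency bounds for policy evaluation with and without time-homogeneous Markov structure, and attain the smaller one without requiring exact unbiasedness. \citet{CR} quantify the gain from pooling trajectories in finite chains. The closest work on unbiasedness is \citet{GO}, who obtain the minimum variance unbiased value estimator of a finite chain by conditioning on transition counts. \citet{CN} reduce variance by permuting path segments at returns to fixed states. Both constructions need states that are visited repeatedly, whereas our processes need not hit any given point. We know of no earlier result that decides when exact unbiasedness costs efficiency for such processes.

Several of our tools are borrowed. The control variate for truncation is the augmentation of \citet{RRZ}. The intersection test begins with \citet{DEK} and \citet{FS}, and we use the general form proved by \citet{KX}. Our moment estimate is the usual one for intersection local times, as in \citet{GHR}. Deducing uniqueness from completeness follows \citet{Hal}. Our biased estimator is a sequential version of the balancing weights of \citet{HW}.

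\emph{Contribution.}
Under the assumptions above we prove the following.
\begin{enumerate}
\item If $\J<\infty$, exactly unbiased estimators approach $\ve$, simultaneously over any bounded set of models (Theorem~\ref{t1}).
\item If $\J=\infty$, every unbiased estimator has variance at least $\vp/n$, and this bound is sharp (Theorem~\ref{t2}).
\item Biased estimators approach $\ve$ in both cases (Theorem~\ref{t3}). We identify when $\ve<\vp$, and we give examples where the ratio of the optimized work-variance products is arbitrarily large (Corollaries~\ref{c1} and~\ref{c2}).
\end{enumerate}

\emph{Organization.}
Section~\ref{s2} sets up the model and the two variances. Section~\ref{s3} proves \eqref{main}. Section~\ref{s4} compares unbiased with biased estimation, Section~\ref{s5} treats examples, and Section~\ref{s6} concludes. Routine approximation arguments are in the Appendix.

\section{Randomized Estimators and Two Variance Bounds}\label{s2}

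\subsection{The Family of Models}

Under $P_0$, let $X$ be a L\'evy process in $\R^d$ with $X_0=0$ and $\E_0e^{iy\cdot X_t}=e^{-t\Psi(y)}$. Write $\Sigma$ for its Gaussian covariance, $\nu$ for its L\'evy measure and $L_0$ for its generator. Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative.

\begin{assumption}\label{a1}
Under $P_0$, $X_t$ has a density for each $t>0$, and $X$ is transient or has a finite mean. The cost rate $f$ belongs to $C_b^\infty$.
\end{assumption}

Let $\Theta$ be the vector space of pairs $\theta=(b,k)$ with $b\in C_b^\infty(\R^d;\R^d)$, $k\in C_b^\infty(\R^d\times\R^d)$ and $k(x,0)=0$. A subset of $\Theta$ is \emph{bounded} if, for each order, the derivatives of that order are uniformly bounded on it. Let $P_\theta$ be the law of the Markov process started at $0$ with generator
\[
L_\theta\varphi(x)=L_0\varphi(x)+\Sigma b(x)\cdot\nabla\varphi(x)+\int\big(\varphi(x+z)-\varphi(x)\big)\big(e^{k(x,z)}-1\big)\nu(dz).
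\]
It is constructed by Girsanov's theorem \citep[Chapter III]{JS}. Its density with respect to $P_0$ up to time $t$ is $\Lambda^\theta_t$, where
\begin{align}\label{lik}
\log\Lambda_t^\theta={}&\int_0^tb(X_s)\cdot dX^c_s+\int_0^t\!\!\int k(X_{s-},z)\,\tilde J(ds,dz)\notag\\
&-\int_0^t\Big(\tfrac12(b^\top\Sigma b)(X_s)+\int(e^k-1-k)(X_s,z)\,\nu(dz)\Big)ds .
\end{align}
Here $X^c$ is the Gaussian part and $\tilde J$ the compensated jump measure under $P_0$. Since $(\Lambda^\theta_t)^p=\Lambda_t^{p\theta}e^{O(t)}$, all positive and negative moments of $\Lambda_t^\theta$ are bounded, uniformly over the starting point and over bounded sets of $\theta$. If $P_0$ is Wiener measure, the family consists of all diffusions $dX=b(X)dt+dW$ with $b\in C_b^\infty$.

\begin{remark}\label{r1}
In the proofs we may assume that $P_0$ is transient. Otherwise $X$ has mean zero. A constant $b$, or $k(x,z)=\tanh z_j$ for a suitable coordinate $j$, then gives a L\'evy process with nonzero mean. This process is transient and generates the same family. By the Cauchy--Schwarz inequality its exponent differs from $\Psi$ by $O(\sqrt{\mathrm{Re}\,\Psi})$, so the finiteness of $\J$ is unaffected.
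\end{remark}

The horizon $N$ is independent of $X$, with a known distribution $Q$. Put
\[
q(t):=Q(N>t),\qquad a(t):=e^{-ct}/q(t).
\]

\begin{assumption}\label{a2}
We have $q(t)>0$ for all $t$, $\E[N]<\infty$ and $\int_0^\infty a(t)^2q(t)\,dt<\infty$.
\end{assumption}

Both assumptions are in force throughout. Since $\E(\int_0^Na\,dt)^2=\frac2c\int_0^\infty a^2q\,dt$, Assumption~\ref{a2} says that \eqref{I0} has finite expected work and finite variance for every bounded cost rate.

The data are $n$ independent copies $O_1,\dots,O_n$ of $O=(N,(X_{t\wedge N})_{t\ge0})$. An \emph{estimator} is a measurable function $Z$ of the data. It is \emph{unbiased} if $\E_\theta Z=\alpha(\theta)$ for all $\theta\in\Theta$ and $\E_\theta Z^2$ is bounded on bounded subsets of $\Theta$. A \emph{null statistic} is defined in the same way with mean $0$. We say that a class of estimators \emph{approaches} a function $v$ on $\Theta$ if, for each bounded $B\subset\Theta$ and each $\eps>0$, the class contains a sequence $Z_n$ with
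\[
\limsup_{n\to\infty}n\,\E_\theta\big(Z_n-\alpha(\theta)\big)^2\le v(\theta)+\eps\qquad\text{for all }\theta\in B.
\]
Thus one sequence must serve all models in $B$.

\subsection{The Pathwise Variance and the Efficient Variance}

We suppress $\theta$ when possible. For $\varphi\in C_b^\infty$ define the observable process
\[
D^\varphi_t:=\varphi(X_t)-\varphi(X_0)+\int_0^t(f-c\varphi)(X_s)\,ds .
\]
By It\^o's formula,
\[
D_t^\varphi=M^\varphi_t+\int_0^tr^\varphi(X_s)\,ds,\qquad r^\varphi:=L_\theta\varphi-c\varphi+f\in C_b^\infty,
\]
where $M^\varphi$ is a martingale with $\langle M^\varphi\rangle_t=\int_0^t\gamma^\varphi(X_s)ds$ and
\[
\gamma^\varphi(x):=(\nabla\varphi^\top\Sigma\nabla\varphi)(x)+\int\big(\varphi(x+z)-\varphi(x)\big)^2e^{k(x,z)}\nu(dz).
\]
The function $\gamma^\varphi$ is bounded. Let $V(x):=\E_{\theta,x}[Y]$, where $x$ is the starting point, and let
\[
\varphi_\tau(x):=\E_{\theta,x}\int_0^\tau e^{-ct}f(X_t)\,dt .
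\]
The function $V$ need not be smooth, so we approximate it by $\varphi_\tau$.

\begin{lemma}\label{l1}
The process $M:=D^V$ is a martingale, and $\langle M\rangle_t=\int_0^t\gamma(X_s)ds$ for a Borel function $\gamma\ge0$. The bracket of each $M^\varphi-M$ has the same form. Moreover $\varphi_\tau\in C_b^\infty$, and with $C$ independent of $\theta$ and $\tau$,
\[
\|\varphi_\tau-V\|_\infty+\|r^{\varphi_\tau}\|_\infty+\Big\|\int_0^Na\,d(M^{\varphi_\tau}-M)\Big\|_2\le Ce^{-c\tau}.
\]
\end{lemma}

The proof is in the Appendix. Let $p_t$ be the density of $X_t$ under $P_\theta$. For $0<T\le\infty$ put
\[
\mu_T(x):=\int_0^Te^{-ct}p_t(x)\,dt,\qquad m_T(x):=\int_0^Tq(t)p_t(x)\,dt,\qquad w_T:=\frac{\mu_T}{m_T},
\]
with $0/0=0$. We omit the subscript when $T=\infty$. Thus $w(x)$ is the average of the weight $a(t)$ over the simulated visits to $x$, and $w_T$ is bounded when $T<\infty$. Define
\[
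\xi:=\int_0^Na(t)\,dM_t,\qquad \zeta:=\int_0^Nw(X_{t-})\,dM_t,
\]
and
\begin{equation}\label{vv}
\vp:=\E\xi^2=\int_0^\infty\frac{e^{-2ct}}{q(t)}\,\E\gamma(X_t)\,dt,
\qquad
\ve:=\E\zeta^2=\int_{\R^d}\frac{\mu(x)^2}{m(x)}\,\gamma(x)\,dx .
\end{equation}
Lemma~\ref{l1} shows that $\vp<\infty$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\frac{\mu_T(x)^2}{m_T(x)}\le\int_0^Ta(t)^2q(t)p_t(x)\,dt,
\end{equation}
so $\ve\le\vp$.

We will pass from $a$ to $w$ through the following weights. For $T<\infty$ and $K\subset\R^d$, let $H_{T,K}(t,x)$ equal $w_T(x)$ on $[0,T]\times K$ and $a(t)$ elsewhere. Integrands are always evaluated at $(t,X_{t-})$. By \eqref{cs}, replacing $a$ by $w$ or by $H_{T,K}$ does not increase the last norm in Lemma~\ref{l1}. By \eqref{cs} and dominated convergence,
\begin{equation}\label{trunc}
\E\Big(\int_0^NH_{T,K}\,dM\Big)^2\longrightarrow\ve\qquad\text{as }T\to\infty,\ K\uparrow\R^d .
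\end{equation}

Our estimators will first be tuned to one model, and the next lemma removes the tuning. Give $\Theta$ the topology of locally uniform convergence of all derivatives, in which closed bounded sets are compact. Call a function on such a set \emph{law-continuous} if it is continuous and depends on $\theta$ only through $P_\theta$.

\begin{lemma}\label{l2}
Let $v$ be $\vp$ or $\ve$. Suppose that for each closed bounded $B$, each $\theta_0\in B$ and each $\eps>0$ there are estimators $Z_n$ and a law-continuous function $\bar v$ on $B$ such that
\[
\limsup_{n\to\infty}n\,\E_\theta\big(Z_n-\alpha(\theta)\big)^2\le\bar v(\theta)\quad(\theta\in B),\qquad \bar v(\theta_0)<v(\theta_0)+\eps .
\]
Then estimators approach $v$. If the $Z_n$ are unbiased, then unbiased estimators approach $v$.
\end{lemma}

The Appendix proves this lemma and checks law-continuity for the three functions $\bar v$ to which we apply it. The first application concerns
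\[
I^\varphi:=\varphi(0)+\int_0^Na(t)\,dD_t^\varphi ,
\]
which reduces to \eqref{I0} when $\varphi=0$. A bar over a random variable denotes its average over the $n$ paths.

\begin{proposition}\label{p1}
(i) Each $I^\varphi$ is unbiased, $\inf_{\varphi\in C_b^\infty}\Var(I^\varphi)=\vp$, and unbiased estimators approach $\vp$.

(ii) Every unbiased estimator satisfies $n\Var_\theta(Z)\ge\ve(\theta)$ for all $\theta$.
\end{proposition}

\begin{proof}
(i) By Assumption~\ref{a2}, the second moment of $I^\varphi$ is bounded on bounded sets. Averaging over $N$ and integrating by parts gives
\[
\E[I^\varphi\mid X]=\varphi(0)+\int_0^\infty e^{-ct}dD_t^\varphi=Y ,
\]
so $I^\varphi$ is unbiased. In the same way $Y=\alpha+\int_0^\infty e^{-ct}dM_t$. Since $\int_0^{N\wedge T}a\,dM$ is the conditional mean of $\int_0^Ta\,dM$ given $O$,
\[
\E\Big[I^\varphi\int_0^{N\wedge T}a\,dM\Big]=\E\Big[Y\int_0^Ta\,dM\Big]=\int_0^T\frac{e^{-2ct}}{q(t)}\,\E\gamma(X_t)\,dt .
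\]
Letting $T\to\infty$ gives $\E[I^\varphi\xi]=\E\xi^2$, and hence $\Var(I^\varphi)\ge\vp$. By Lemma~\ref{l1},
\begin{equation}\label{Ilim}
I^{\varphi_\tau}\to\alpha+\xi\quad\text{in }L^2\text{ as }\tau\to\infty ,
\end{equation}
so the infimum equals $\vp$. Now apply Lemma~\ref{l2} with $Z_n=\bar I^\varphi$ and $\bar v(\theta)=\Var_\theta(I^\varphi)$.

(ii) For $g,\varphi\in C_b^\infty$, the pair $\vartheta=\big(g(x)\nabla\varphi(x),\,g(x)(\varphi(x+z)-\varphi(x))\big)$ belongs to $\Theta$. Let $\ell_\eps$ be the likelihood ratio of the data under $\theta+\eps\vartheta$ relative to $\theta$. Conditionally on the horizons, \eqref{lik} shows that $(\sqrt{\ell_\eps}-1)/\eps\to S/2$ in $L^2$, where
\[
S=\sum_{i=1}^n\int_0^{N_i}g(X^i_{t-})\,dM_t^{\varphi,i}.
\]
The conditional mean of $(\sqrt{\ell_\eps}-1)^2$ is at most the relative entropy, which is at most $C\eps^2\sum_iN_i$. As $\E N<\infty$, the convergence also holds unconditionally.

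Let $U$ be a null statistic. Then $U(\sqrt{\ell_\eps}+1)$ is bounded in $L^2$ and tends to $2U$ in probability, hence weakly in $L^2$. Dividing $\E[U(\ell_\eps-1)]=0$ by $\eps$ therefore gives $\E[US]=0$.

Take $U=Z-\bar I^{\varphi_\tau}$ and use \eqref{Ilim} to obtain $\E[(Z-\alpha-\bar\xi)S]=0$. By \eqref{cs} we have $w\in L^2(m\,dx)$, so we may let $g\to w$ in that space. Then let $\varphi=\varphi_\tau$ with $\tau\to\infty$. This yields
\[
\E[(Z-\alpha)\bar\zeta]=\E[\bar\xi\bar\zeta]=\frac1n\int\mu\, w\,\gamma\,dx=\frac{\ve}{n}=\E\bar\zeta^2 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{remark}
The variable $\zeta$ lies in the closed span of the scores and has the same covariance with each score as $\xi$. It is therefore the efficient influence function. By \citet[Theorem 25.21]{vdV}, $\ve$ also bounds the local asymptotic minimax risk of biased estimators from below.
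\end{remark}

\section{The Optimal Unbiased Variance}\label{s3}

Let $u(x):=\int_0^\infty e^{-t}p_t(x)dt$, computed under $P_0$. Its Fourier transform is $1/(1+\Psi)$. By Plancherel's theorem, $\J<\infty$ if and only if $u\in L^2(\R^d)$.

\subsection{Intersecting Paths}

Fix $T<\infty$. By a \emph{path measure} we mean a random signed measure $\mathfrak a$ on $\R^d$ with two properties. It is a function of one observation that involves the path only on a fixed bounded time interval. Also, $|\mathfrak a|\le C\int_0^T\delta_{X_t}dt$ for a constant $C$. Let $\rho_\sigma$ be the centered Gaussian density with covariance $\sigma$ times the identity.

\begin{lemma}\label{l3}
Suppose $\J<\infty$, and let $\mathfrak a$ and $\mathfrak b$ be path measures built from $O_1$ and $O_2$ respectively. The limit
\[
[\mathfrak a,\mathfrak b]:=\lim_{\sigma\downarrow0}\iint\rho_\sigma(x-x')\,\mathfrak a(dx)\,\mathfrak b(dx')
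\]
exists in $L^p(P_\theta)$ for all $p<\infty$ and all $\theta$. It does not depend on $\theta$, and its moments are bounded on bounded sets. The densities $\pi_{\mathfrak a},\pi_{\mathfrak b}$ of $\E_\theta\mathfrak a,\E_\theta\mathfrak b$ belong to $L^2(\R^d)$, and
\[
\E_\theta\big([\mathfrak a,\mathfrak b]\mid O_1\big)=\int\pi_{\mathfrak b}\,d\mathfrak a,\qquad
\E_\theta\big([\mathfrak a,\mathfrak b]\mid O_2\big)=\int\pi_{\mathfrak a}\,d\mathfrak b,\qquad
\E_\theta[\mathfrak a,\mathfrak b]=\int\pi_{\mathfrak a}\pi_{\mathfrak b}\,dx .
\]
\end{lemma}

\begin{proof}
Let $W_\sigma$ denote the double integral. Ordering the times shows that $\E_0(\int_0^T\delta_{X_t}dt)^{\otimes j}$ has a density bounded by
\[
G_j(x_1,\dots,x_j):=e^T\sum_{\varsigma}\prod_{l=1}^ju\big(x_{\varsigma(l)}-x_{\varsigma(l-1)}\big).
\]
The sum is over permutations, and $x_{\varsigma(0)}=0$. We have $\|G_j\|_2\le e^Tj!\,\|u\|_2^j$. Convolution with $\rho_\sigma^{\otimes j}$ is a contraction of $L^2$, so $\E_0|W_\sigma|^j\le C^{2j}\|G_j\|_2^2$ for all $\sigma$.

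The densities $G_{\mathfrak a}$ and $G_{\mathfrak b}$ of $\E_0\mathfrak a^{\otimes2}$ and $\E_0\mathfrak b^{\otimes2}$ are dominated by $C^2G_2$. By independence,
\[
\E_0[W_\sigma W_{\sigma'}]=\big\langle G_{\mathfrak a},(\rho_\sigma\otimes\rho_{\sigma'})*G_{\mathfrak b}\big\rangle\longrightarrow\langle G_{\mathfrak a},G_{\mathfrak b}\rangle\qquad(\sigma,\sigma'\downarrow0).
\]
Thus $W_\sigma$ converges in $L^2(P_0)$, and by the moment bounds it converges in every $L^p(P_0)$. H\"older's inequality and the moment bounds for $\Lambda^\theta$ transfer these statements to $P_\theta$.

For the plain occupation measures on $[0,T]$ we have $\E_\theta W_\sigma=\|\rho_{\sigma/2}*\int_0^Tp_t\,dt\|_2^2$. This is bounded in $\sigma$, so $\int_0^Tp_t\,dt\in L^2$, and hence $\pi_{\mathfrak a},\pi_{\mathfrak b}\in L^2$. Finally, $\E_\theta[W_\sigma\mid O_1]=\int\rho_\sigma*\pi_{\mathfrak b}\,d\mathfrak a$, and
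\[
\E_\theta\int|\rho_\sigma*\pi_{\mathfrak b}-\pi_{\mathfrak b}|\,d|\mathfrak a|\le C\,\|\rho_\sigma*\pi_{\mathfrak b}-\pi_{\mathfrak b}\|_2\,\Big\|\int_0^Tp_t\,dt\Big\|_2\to0 .
\]
This proves the first identity. The second is symmetric, and the third follows by taking means.
\end{proof}

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\J<\infty$, then unbiased estimators approach $\ve$.
\end{theorem}

\begin{proof}
\emph{The control variate.} Fix $T<\infty$, $\delta>0$, $\varphi\in C_b^\infty$ and a bounded Borel function $g$. Put $R_s:=(D^\varphi_{s+\delta}-D^\varphi_s)/\delta$, which is bounded. For each of the two time weights $\beta=1$ and $\beta=a$, define path measures
\[
\mathfrak m_\beta:=\int_0^T\beta(t)1_{\{N>t\}}\,\delta_{X_t}\,dt,\qquad
\mathfrak r_\beta:=\int_0^T\beta(s)\frac{q(s)}{q(s+\delta)}1_{\{N>s+\delta\}}\,g(X_s)R_s\,\delta_{X_s}\,ds .
\]
Under any $P_\theta$, the mean densities of $\mathfrak m_1$ and $\mathfrak m_a$ are $m_T$ and $\mu_T$. By the time-homogeneous Markov property, $\E_\theta[R_s\mid X_s]=r_\delta(X_s)$. Here $r_\delta(x):=\E_{\theta,x}R_0$ does not depend on $s$, and $|r_\delta|\le\|r^\varphi\|_\infty$. The mean densities of $\mathfrak r_1$ and $\mathfrak r_a$ are therefore $g\,r_\delta m_T$ and $g\,r_\delta\mu_T$. Set
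\[
U(O_1,O_2):=\big[\mathfrak r_a(O_1),\mathfrak m_1(O_2)\big]-\big[\mathfrak r_1(O_1),\mathfrak m_a(O_2)\big].
\]
By Lemma~\ref{l3}, for every $\theta$,
\[
\E_\theta U=\int g\,r_\delta\,(\mu_Tm_T-m_T\mu_T)\,dx=0 .
\]
Hence, for $n\ge2$,
\begin{equation}\label{Zn}
Z_n:=\frac1n\sum_iI^\varphi(O_i)-\frac1{n(n-1)}\sum_{i\ne j}U(O_i,O_j)
\end{equation}
is unbiased. Put $U_1(o):=\E_\theta U(o,O)$ and $U_2(o):=\E_\theta U(O,o)$. The Hoeffding decomposition gives
\[
n\Var_\theta(Z_n)\longrightarrow\bar v(\theta):=\Var_\theta\big(I^\varphi(O)-U_1(O)-U_2(O)\big).
\]
Write $F_s:=(g\,m_T)(X_s)\big(a(s)-w_T(X_s)\big)1_{[0,T]}(s)$. By Lemma~\ref{l3},
\[
U_1(O)=\int_0^TF_s\frac{q(s)}{q(s+\delta)}1_{\{N>s+\delta\}}R_s\,ds,\qquad
U_2(O)=-\int_0^{N\wedge T}F_t\,r_\delta(X_t)\,dt .
\]

\emph{Tuning.} Now compute everything under a given $\theta_0$, and take $g=1/\max(m_T,\kappa)$ with $\kappa>0$. Then $F$ is bounded by a constant depending only on $T$ and $Q$. Hence $|U_2|\le C_T\|r^\varphi\|_\infty$, uniformly in $\delta$ and $\kappa$. Integration by parts gives
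\[
U_1(O)=\int_0^{T+\delta}F^\delta_t\,dD^\varphi_t,\qquad
F_t^\delta:=\frac1\delta\int_{(t-\delta)^+}^tF_s\frac{q(s)}{q(s+\delta)}1_{\{N>s+\delta\}}\,ds .
\]
Given $N$, the process $F^\delta$ is continuous, adapted, and bounded uniformly in $\delta\le1$. By Lebesgue's differentiation theorem, $F_t^\delta\to F_t1_{\{t<N\}}$ for almost every $t$. The drift and the bracket of $D^\varphi$ have bounded time derivatives, so the stochastic integrals converge in $L^2$ as $\delta\downarrow0$. Next, $g\,m_T\uparrow1$ on $\{m_T>0\}$ as $\kappa\downarrow0$. Taking these two limits in turn,
\[
I^\varphi-U_1\longrightarrow\varphi(0)+\int_0^NH_{T,\R^d}\,dD^\varphi\qquad\text{in }L^2 .
\]
Take $\varphi=\varphi_\tau$ and let $\tau\to\infty$. By Lemma~\ref{l1}, the right side tends to $\alpha+\int_0^NH_{T,\R^d}\,dM$, and the bound on $U_2$ tends to $0$. By \eqref{trunc}, choosing $T$, $\tau$, $\kappa$ and $\delta$ in this order gives $\bar v(\theta_0)<\ve(\theta_0)+\eps$. Lemma~\ref{l2} completes the proof.
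\end{proof}

\begin{remark}
The estimator \eqref{Zn} is exactly unbiased however badly it is tuned. The cancellation in $\E_\theta U$ uses the fact that the two paths are at the same point, so it relies on the limit $\sigma\downarrow0$ in Lemma~\ref{l3}.
\end{remark}

\subsection{Non-Intersecting Paths}

In this subsection $P_0$ is transient, as Remark~\ref{r1} allows. Thus $|X_t|\to\infty$ almost surely, and the expected time spent in a compact set is bounded uniformly in the starting point \citep[Section 35]{Sato}. For $n$ complete paths define the pooled occupation and jump measures
\[
\mathfrak o:=\sum_{i=1}^n\int_0^\infty\delta_{X_t^i}\,dt,\qquad
\mathfrak j:=\sum_{i=1}^n\ \sum_{t:\,\Delta X_t^i\ne0}\delta_{(X^i_{t-},\Delta X^i_t)} .
\]
The plan is to show that $(\mathfrak o,\mathfrak j)$ is a complete statistic, and that it determines the paths when $\J=\infty$.

For $g\in C_c^\infty(\R^d)$ and $G\in C_c^\infty(\R^d\times(\R^d\setminus\{0\}))$, put
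\[
A_t:=\int_0^tg(X_s)\,ds+\sum_{s\le t}G(X_{s-},\Delta X_s).
\]

\begin{lemma}\label{l4}
Fix a finite-dimensional space of pairs $(g,G)$. For every sufficiently small pair in it, $e^{A_\infty}\in L^2(P_0)$, and there is $\theta\in\Theta$ such that $dP_\theta/dP_0=e^{A_\infty}/\E_0e^{A_\infty}$ on the space of complete paths.
\end{lemma}

\begin{proof}
Choose a compact $K$ and $\delta>0$ such that all the supports lie in $K$ and in $K\times\{|z|\ge\delta\}$. Let $K'$ be the closed unit neighborhood of $K$. Let $\Gamma$ be the total time spent in $K'$ plus the number of jumps of size at least $\delta$ that start in $K'$. By transience and the compensation formula, $C:=\sup_x\E_{0,x}\Gamma<\infty$. The additive functional that accumulates to $\Gamma$ has jumps of size at most one. Markov's inequality and the strong Markov property therefore give
\[
P_{0,x}\big(\Gamma>j(2C+1)\big)\le2^{-j}\qquad\text{for all }x\text{ and }j\ge1 .
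\]
For $|x'-x|\le1$, the function $x'\mapsto A_\infty(x'+X)$ and each of its derivatives are bounded by constant multiples of $\Gamma(x+X)$. The constants tend to zero with $(g,G)$. For small pairs it follows that $e^{A_\infty}\in L^2$, and that
\[
h(x):=\E_0\,e^{A_\infty(x+X)}
\]
belongs to $C_b^\infty$. Jensen's inequality gives $\inf h>0$.

By the Markov property, the density process of $e^{A_\infty}/h(0)$ is the positive martingale $e^{A_t}h(X_t)/h(0)$. By It\^o's formula, its stochastic logarithm has continuous martingale part $\int b(X_s)\cdot dX_s^c$ and jumps $e^{k(X_{t-},\Delta X_t)}-1$, where
\[
b=\nabla\log h,\qquad k(x,z)=G(x,z)+\log h(x+z)-\log h(x).
\]
The pair $\theta=(b,k)$ lies in $\Theta$. A local martingale starting at zero is determined by its continuous part and its jumps. Hence the density process is $\Lambda^\theta$.
\end{proof}

We use the following case of \citet[Theorem 1.1]{KX}, obtained by taking two processes and the set $F=\{0\}$ there. \emph{If $X$ and $X'$ are independent L\'evy processes in $\R^d$ with exponents $\Psi$ and $\Psi'$, then $\{X_s+X'_t:s,t\ge0\}$ is almost surely Lebesgue null if and only if}
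\begin{equation}\label{kx}
\int_{\R^d}\mathrm{Re}\Big(\frac1{1+\Psi(y)}\Big)\,\mathrm{Re}\Big(\frac1{1+\Psi'(y)}\Big)\,dy=\infty .
\end{equation}

\begin{lemma}\label{l5}
If $\J=\infty$, every symmetric Borel function of $n$ complete paths is $P_0$-almost surely equal to a Borel function of $(\mathfrak o,\mathfrak j)$.
\end{lemma}

\begin{proof}
\emph{The paths are simple and disjoint.} Since $u\ge0$ and $u\notin L^2$, the function $(u(x)+u(-x))/2$ is not in $L^2$. Its Fourier transform is $\mathrm{Re}(1/(1+\Psi))$. Thus \eqref{kx} holds both for $\Psi'=\Psi$ and for $\Psi'=\overline\Psi$. So the sum and the difference of two independent ranges are null, and in particular each range is null. Closing a range adds only countably many left limits. Hence $\mathcal R+\mathcal R'$ and $\mathcal R-\mathcal R'$ are null for independent closed ranges $\mathcal R,\mathcal R'$.

Write $\mathcal R^i(I)$ for the closed range of $X^i$ over a time interval $I$, and fix rationals $0<s<t$. The sets $\mathcal R^i[0,s]$ and $\mathcal R^i[t,\infty)$ meet only if
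\[
X^i_t-X^i_s\in\big(\mathcal R^i[0,s]-X^i_s\big)-\big(\mathcal R^i[t,\infty)-X^i_t\big).
\]
By time reversal on $[0,s]$, the right side is distributed as a subset of $-(\mathcal R+\mathcal R')$. It is therefore null. The left side is independent of it and has a density, so the event has probability zero. Similarly, for $j\ne i$, the sets $\mathcal R^j[0,\infty)$ and $\mathcal R^i[t,\infty)$ meet only if $X_t^i$ lies in an independent copy of $\mathcal R-\mathcal R'$.

Consequently there is a permutation-invariant Borel set $\Omega_n$ of probability one with the following properties. Every path starts at $0$ and tends to infinity. The sets $\{X^i_{t-},X^i_t\}$, for $1\le i\le n$ and $t>0$, are pairwise disjoint and do not contain $0$.

\emph{Reconstruction.} On $\Omega_n$, the support $\mathcal S$ of $\mathfrak o$ is the union of these sets and $\{0\}$. Let $\mathbb T$ consist of $n$ half-lines joined at a root. Define $\pi:\mathcal S\to\mathbb T$ by sending $X^i_{t-}$ and $X^i_t$ to $(i,t)$, and $0$ to the root.

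The map $\pi$ is continuous. Indeed, if $x_l\to x$ in $\mathcal S$, then $\pi(x_l)$ is bounded because the paths tend to infinity. Every limit point $(i,t)$ satisfies $x\in\{X^i_{t-},X^i_t\}$, with $X^i_{0-}:=0$, and so equals $\pi(x)$. The map is also proper and onto, so it is a quotient map. Its fibers with more than one point are the pairs $\{x,x+z\}$ with $(x,z)$ an atom of $\mathfrak j$. It sends $\mathfrak o$ to Lebesgue measure on $\mathbb T$.

Suppose two elements of $\Omega_n$ have the same $(\mathfrak o,\mathfrak j)$. Their maps $\pi$ and $\pi'$ have the same domain and the same fibers. They therefore differ by a homeomorphism of $\mathbb T$ that fixes the root and preserves Lebesgue measure. Such a homeomorphism can only permute the half-lines. After relabeling, the two families of paths agree at all continuity times, and hence at all times.

Order the paths by a Borel linear order on path space. Then $(\mathfrak o,\mathfrak j)$ is an injective Borel map on the ordered elements of $\Omega_n$. By the Lusin--Souslin theorem its inverse is Borel.
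\end{proof}

\begin{proposition}\label{p2}
Suppose $P_0$ is transient and $\J=\infty$. Let $\tilde U\in L^2(P_0)$ be a symmetric function of $n$ complete paths with $\E_\theta\tilde U=0$ for all $\theta\in\Theta$. Then $\tilde U=0$ $P_0$-almost surely.
\end{proposition}

\begin{proof}
By Lemma~\ref{l4},
\[
\E_0\Big[\tilde U\exp\Big(\int g\,d\mathfrak o+\int G\,d\mathfrak j\Big)\Big]=0
\]
for all $(g,G)$ near zero in any finite-dimensional space. By uniqueness of Laplace transforms, $\tilde U$ has conditional mean zero given any finite collection of such integrals. Countably many of them generate $\sigma(\mathfrak o,\mathfrak j)$, so $\E_0[\tilde U\mid\mathfrak o,\mathfrak j]=0$. By Lemma~\ref{l5} this conditional mean is $\tilde U$ itself.
\end{proof}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\J=\infty$, then for every $n\ge1$ and every $\theta\in\Theta$,
\[
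\inf\big\{n\Var_\theta(Z):Z\text{ unbiased}\big\}=\vp(\theta).
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{p1}(i). For the lower bound, fix $T<\infty$ and $\varphi\in C_b^\infty$. Put
\[
S^\theta:=\sum_{i=1}^n\int_0^{N_i\wedge T}a\,dM^{\varphi,i},
\]
with the martingales computed under $P_\theta$. We claim that every null statistic $U$ satisfies
\begin{equation}\label{orth}
\E_\theta[US^\theta]=0 .
\end{equation}
Granting this, take $U=Z-\bar I^{\varphi_\tau}$ and $\varphi=\varphi_\tau$, and let $T,\tau\to\infty$. Lemma~\ref{l1} and \eqref{Ilim} give $\E[(Z-\alpha-\bar\xi)\bar\xi]=0$. Hence $\Var(Z)\ge\E\bar\xi^2=\vp/n$. We prove \eqref{orth} in three steps.

\emph{Step 1: $P_\theta\ll P_0$ on complete paths.} Average $U$ over the horizons and over permutations of the paths, and call the result $\tilde U$. By Proposition~\ref{p2}, $\tilde U=0$ almost surely under $P_0$, and so under $P_\theta$. The variable $S^*:=\sum_i\int_0^Ta\,dM^{\varphi,i}$ is a symmetric function of the complete paths, and its conditional mean given the data is $S^\theta$. Therefore
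\[
\E_\theta[US^\theta]=\E_\theta[US^*]=\E_\theta[\tilde US^*]=0 .
\]

\emph{Step 2: $\theta$ vanishes for $x$ outside a compact set.} We show that Step 1 applies. Let $K$ be an open ball containing the compact set. Put $E_t:=\{X_s\notin K\text{ for all }s\ge t\}$ and $E:=\bigcup_tE_t$. On $E_t$ the density process is constant after time $t$, so $P_\theta=\Lambda_t^\theta P_0$ there. It thus suffices to prove $P_\theta(E)=1$.

By transience there is $t_0$ with $P_{0,x}(E_{t_0})\ge1/2$ for all $x\in K$. The Cauchy--Schwarz inequality gives
\[
P_{\theta,x}(E_{t_0})\ge\frac{1}{4\,\E_{0,x}[1/\Lambda^\theta_{t_0}]}\ge\kappa>0\qquad(x\in K),
\]
with $\kappa$ independent of $x$. Hence $P_\theta(E\mid\mathcal F_t)\ge\kappa$ on $\{X_t\in K\}$. Outside $E$, right-continuity yields arbitrarily large rational $t$ with $X_t\in K$. Since $P_\theta(E\mid\mathcal F_t)\to1_E$ almost surely, we obtain $P_\theta(E)=1$.

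\emph{Step 3: general $\theta$.} Let $\chi\in C_c^\infty$ equal one on the unit ball, and put $\theta_j:=\chi(x/j)\theta$. These parameters form a bounded set, and \eqref{orth} holds for each of them. Let $E'_j$ be the event that all observed path segments stay in the open ball of radius $j$. On $E'_j$ the laws of the data under $\theta$ and $\theta_j$ agree, and $S^\theta=S^{\theta_j}$. Thus
\[
\big|\E_\theta[US^\theta;E'_j]\big|=\big|\E_{\theta_j}[US^{\theta_j};(E_j')^c]\big|
\le\big(\E_{\theta_j}U^2\big)^{1/2}\big(\E_{\theta_j}|S^{\theta_j}|^4\big)^{1/4}\big(1-P_\theta(E'_j)\big)^{1/4}.
\]
The first factor is bounded by the definition of a null statistic. The second is bounded because the martingales have uniformly bounded brackets and jumps on $[0,T]$. The third tends to zero, and \eqref{orth} follows.
\end{proof}

\begin{remark}
Proposition~\ref{p2} does not involve the horizon. Suppose $P_0$ is transient and $\J=\infty$. Any square-integrable unbiased procedure that consults $n$ paths, under any stopping rules, then reduces to $\bar Y$ under $P_0$ once it is averaged over its own randomization and over the order of the paths. By Jensen's inequality it cannot improve on $\bar Y$ under $P_0$ for any convex loss.
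\end{remark}

\section{Unbiased Vs.\ Biased Estimation}\label{s4}

Theorem~\ref{t2} exhibits a cost of unbiasedness only if some estimator does better. We now show that $\ve$ can be approached whatever the value of $\J$. The weights are learned from one path to the next, so that their errors cancel against every smooth function.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1} and~\ref{a2}, estimators that may be biased approach $\ve$.
\end{theorem}

\begin{proof}
Fix a closed bounded $B$, a time $T<\infty$, a ball $K$, a function $\varphi\in C_b^\infty$ and a small step size $\eta>0$. Below, $C$ does not depend on $\eta$, $n$ or $\theta\in B$. Let $\mathcal H$ be the Sobolev space $H^d(\R^d)$, with norm $\|\cdot\|$, so that $\|g\|_\infty\le C\|g\|$. Define $\hat\mu_i\in\mathcal H$ and a nonnegative self-adjoint operator $\hat m_i$ on $\mathcal H$ by
\[
\langle\hat\mu_i,g\rangle=\int_0^{N_i\wedge T}a(t)(1_Kg)(X^i_t)\,dt,\qquad
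\langle\hat m_ig,g'\rangle=\int_0^{N_i\wedge T}(1_Kgg')(X_t^i)\,dt .
\]
Both have norm at most $C$. With $\langle g,g'\rangle_*:=\int_Kgg'm_T\,dx$, the means of these two expressions are $\langle w_T,g\rangle_*$ and $\langle g,g'\rangle_*$. Set
\[
\hat w_0=0,\qquad\hat w_i=\hat w_{i-1}+\eta\,(\hat\mu_i-\hat m_i\hat w_{i-1}).
\]
Let $H_i(t,x)$ equal $\hat w_{i-1}(x)$ on $[0,T]\times K$ and $a(t)$ elsewhere. The estimator is
\[
Z_n:=\varphi(0)+\frac1n\sum_{i=1}^n\int_0^{N_i}H_i\,dD^{\varphi,i}.
\]
Choose $\psi\in C_c^\infty$ equal to $r^\varphi$ on $K$. Put $\Delta_i:=\int_0^{N_i}a(t)r^\varphi(X^i_t)\,dt$, which has mean $\alpha-\varphi(0)$. The recursion telescopes, giving
\begin{equation}\label{dec}
n(Z_n-\alpha)=\sum_i\int_0^{N_i}H_i\,dM^{\varphi,i}+\sum_i(\Delta_i-\E\Delta_i)-\eta^{-1}\langle\hat w_n,\psi\rangle .
\end{equation}

\emph{The weights are close to $w_T$.} Let $e_i:=\E\|\hat w_i-w_T\|_*^2$, and fix $g\in\mathcal H$. Expand the square, using $\|\hat m_ig'\|^2\le C\langle\hat m_ig',g'\rangle$ and
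\[
2\langle g'-g,w_T-g'\rangle_*\le\|w_T-g\|_*^2-\|w_T-g'\|_*^2
\]
with $g'=\hat w_{i-1}$. This gives
\[
\E\|\hat w_i-g\|^2\le\E\|\hat w_{i-1}-g\|^2+\eta\big(\|w_T-g\|_*^2-e_{i-1}\big)+C\eta^2(1+e_{i-1}).
\]
Take $C\eta\le1/2$ and sum over $i$. Since $\|w_T-g\|_*$ can be made arbitrarily small, we get $\limsup_nn^{-1}\sum_{i<n}e_i\le2C\eta$. The first sum in \eqref{dec} differs from $\sum_i\int_0^{N_i}H_{T,K}\,dM^{\varphi,i}$ by a sum of martingale differences, whose second moment is at most $C\sum_{i<n}e_i$.

\emph{The last term is negligible.} Put $\psi_n=\psi$ and $\psi_{j-1}=(1-\eta\hat m_j)\psi_j$. Solving the recursion gives
\[
\eta^{-1}\langle\hat w_n,\psi\rangle=\sum_{j=1}^n\langle\hat\mu_j,\psi_j\rangle .
\]
The function $\psi_j$ is independent of $O_j$, and $s_l^2:=\E\|\psi_{n-l}\|_*^2$ does not depend on $n$. Since $\eta\|\hat m_j\|\le1$,
\[
\|\psi_{j-1}\|^2\le\|\psi_j\|^2-\eta\langle\hat m_j\psi_j,\psi_j\rangle ,
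\]
and hence $\sum_{l\ge0}s_l^2\le\|\psi\|^2/\eta$. The Cauchy--Schwarz inequality gives $\E\langle\hat\mu_j,\psi_j\rangle^2\le Cs_{n-j}^2$. The last term of \eqref{dec} thus has $L^2$ norm at most $C\sum_{l<n}s_l$. This is $o(\sqrt n)$ because $(s_l)$ is square summable.

It follows that $\limsup_nn\,\E_\theta(Z_n-\alpha)^2\le\bar v(\theta)$ on $B$, where
\[
\sqrt{\bar v(\theta)}:=\Big\|\int_0^NH_{T,K}\,dM^\varphi\Big\|_2+\|\Delta_1\|_2+C\sqrt\eta .
\]
Given $\theta_0$, choose $T$ and $K$ by \eqref{trunc}, then $\varphi=\varphi_\tau$ by Lemma~\ref{l1}, and finally $\eta$. This makes $\bar v(\theta_0)<\ve(\theta_0)+\eps$, and Lemma~\ref{l2} applies.
\end{proof}

\begin{corollary}\label{c1}
Under Assumptions~\ref{a1} and~\ref{a2}, the dichotomy \eqref{main} holds at every $\theta\in\Theta$, and
\begin{equation}\label{gap}
\vp-\ve=\int_0^\infty q(t)\,\E\Big[\big(a(t)-w(X_t)\big)^2\gamma(X_t)\Big]dt .
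\end{equation}
Suppose further that the laws of $X_t$, $t>0$, are mutually equivalent and that $\Var_\theta(Y)>0$. Then $\ve=\vp$ if and only if $q(t)=q(0)e^{-ct}$ for all $t$. For every other horizon distribution, $v_n\to\ve$ if and only if $\J<\infty$.
\end{corollary}

\begin{proof}
The dichotomy combines Proposition~\ref{p1}(ii) with Theorems~\ref{t1} and~\ref{t2}. Expanding the square gives \eqref{gap}. Under the further hypotheses, there is a set of positive Lebesgue measure on which $\gamma>0$ and each $p_t$ is positive almost everywhere. If \eqref{gap} vanishes, then $a(t)=w(x)$ for almost every $t$ and almost every $x$ in that set. Hence the right-continuous function $a$ is constant. Conversely, if $a$ is constant, then $w=a$ on $\{m>0\}$.
\end{proof}

\begin{remark}
The horizon that minimizes the work-variance product of \eqref{I0} in \citet[Theorem 3]{CFPZ} has $q=1$ on an initial interval. It is therefore never of the exceptional form in Corollary~\ref{c1}.
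\end{remark}

\section{Examples}\label{s5}

The test \eqref{test} depends only on the growth of $\Psi$. The table lists some common log-price processes. A process of bounded variation is called driftless if it equals the sum of its jumps.

\begin{center}
\begin{tabular}{lll}
\hline
Reference process & Order of $|\Psi(y)|$ & $\J<\infty$\\
\hline
Nondegenerate Gaussian part, with or without jumps & $|y|^2$ & iff $d\le3$\\
Isotropic stable of index $\varrho$, $d\ge2$ & $|y|^\varrho$ & iff $d<2\varrho$\\
Normal inverse Gaussian, $d=1$ & $|y|$ & yes\\
Bounded variation with nonzero drift, $d=1$ & $|y|$ & yes\\
Driftless tempered stable of index $\varrho\in(0,1)$, $d=1$ & $|y|^\varrho$ & iff $\varrho>1/2$\\
Driftless gamma or variance gamma, $d=1$ & $\log|y|$ & no\\
\hline
\end{tabular}
\end{center}

For a basket of geometric Brownian motions, Theorem~\ref{t1} thus applies up to three assets, and Theorem~\ref{t2} applies from four assets on.

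We next show that a good horizon distribution cannot close the gap. As in \citet{CFPZ}, work is measured by simulated time. Define the optimized work-variance products
\[
\mathcal W_{\mathrm{path}}:=\inf_Q\ \vp\,\E^Q[N],\qquad \mathcal W_{\mathrm{eff}}:=\inf_Q\ \ve\,\E^Q[N],
\]
where $Q$ ranges over the distributions satisfying Assumption~\ref{a2}. We use their power cost $e^{\beta x}$, with a smooth cap.

\begin{corollary}\label{c2}
Let $X$ be standard Brownian motion on $\R$ or the standard gamma process. Take $\theta=0$, and put $\phi(\beta):=\log\E e^{\beta X_1}$. Choose $\beta>0$ and $c$ with $\phi(\beta)<c<\phi(2\beta)/2<\infty$, and let
\[
f_j(x):=\frac{e^{\beta x}}{1+e^{\beta x}/j}.
\]
As $j\to\infty$, $\mathcal W_{\mathrm{path}}\to\infty$ while $\mathcal W_{\mathrm{eff}}$ stays bounded.
\end{corollary}

\begin{proof}
We have $f_j\in C_b^\infty$ and $0\le f_j'\uparrow\beta e^{\beta x}$. By translation invariance the value functions are in $C_b^\infty$, and $0\le V_j'\uparrow\beta e^{\beta x}/(c-\phi(\beta))$. Hence
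\[
\gamma_j(x)\uparrow\kappa e^{2\beta x},\qquad\kappa:=\frac{\phi(2\beta)-2\phi(\beta)}{(c-\phi(\beta))^2}>0 .
\]
For every $Q$ and every $t\ge1$ we have $\E^Q[N]\ge q(1)\ge q(t)$. So \eqref{vv} gives
\[
\mathcal W_{\mathrm{path}}\ge\int_1^\infty e^{-2ct}\,\E\gamma_j(X_t)\,dt\ \uparrow\ \kappa\int_1^\infty e^{(\phi(2\beta)-2c)t}\,dt=\infty .
\]

For the upper bound take $q(t)=e^{-\lambda t}$ with $0<\lambda<c$. Then $m=u_\lambda$ and $\mu=u_c\le m$, where $u_\lambda:=\int_0^\infty e^{-\lambda t}p_t\,dt$. Let $\Phi(\lambda)>0$ solve $\phi(\Phi(\lambda))=\lambda$. For Brownian motion, $u_\lambda(x)=e^{-\sqrt{2\lambda}|x|}/\sqrt{2\lambda}$. For the gamma process, Stirling's formula and Laplace's method give
\[
u_\lambda(x)=e^{-x-\lambda}\int_0^\infty\frac{(xe^{-\lambda})^{t-1}}{\Gamma(t)}\,dt\sim e^{-\lambda}e^{-(1-e^{-\lambda})x}\qquad(x\to\infty).
\]
In both cases $u_\lambda(x)$ lies between two positive multiples of $e^{-\Phi(\lambda)x}$ for $x\ge1$. For $x\le1$ use $\mu^2/m\le\mu$. Then, for all $j$,
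\[
\ve\le\frac{\kappa e^{2\beta}}{c}+C\int_1^\infty e^{(2\beta-2\Phi(c)+\Phi(\lambda))x}\,dx .
\]
Since $\beta<\Phi(c)$ and $\Phi(0+)=0$, this is finite for small $\lambda$.
\end{proof}

\begin{remark}
The two processes lead to opposite conclusions. For Brownian motion, the unbiased estimator \eqref{Zn} improves on \eqref{I0} by an arbitrarily large factor, however the horizon of \eqref{I0} is chosen subject to Assumption~\ref{a2}. For the gamma process, biased estimators improve by an arbitrarily large factor on every unbiased estimator, whatever its sample size and admissible horizon distribution.
\end{remark}

\section{Conclusion}\label{s6}

For smooth bounded costs and the L\'evy-type families considered here, the optimal variance of an unbiased estimator takes one of two explicit values, and the integral \eqref{test} selects between them. If paths can meet, unbiasedness is asymptotically free. If they cannot, its price is exactly \eqref{gap}.

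The results concern a number of paths fixed in advance, observed continuously and started from the same point. They make no claim about procedures that use an unbounded random number of paths or that restart the simulation from visited states. Work counts simulated time only, so the cost of locating intersections is not included. It remains open how fast $v_n$ converges to $\ve$ when $\J<\infty$, and how cheaply \eqref{Zn} can be computed.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{l1}}

\begin{proof}
We have $\E_{\theta,x}f(X_t)=\E_0[f(x+X_t)\Lambda_t^\theta(x+X)]$. Every $x$-derivative of $k$ is $O(|z|\wedge1)$. By \eqref{lik} and the Burkholder--Davis--Gundy inequality, $x\mapsto\Lambda_t^\theta(x+X)$ is smooth in each $L^p(P_0)$. Its derivatives are bounded uniformly in $x$, in $t\le\tau$ and on bounded sets of $\theta$. Hence $\varphi_\tau\in C_b^\infty$, with the same uniformity.

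The semigroup property gives $r^{\varphi_\tau}(x)=e^{-c\tau}\E_{\theta,x}f(X_\tau)$, and clearly $\|\varphi_\tau-V\|_\infty\le e^{-c\tau}\|f\|_\infty/c$. Next,
\[
M_t^{\varphi_\tau}-M_t=(\varphi_\tau-V)(X_t)-(\varphi_\tau-V)(0)-\int_0^t\big(c(\varphi_\tau-V)+r^{\varphi_\tau}\big)(X_s)\,ds .
\]
The increments of this process over intervals of length at most one are bounded by $Ce^{-c\tau}$. Thus $M$ is a martingale, and the mean of $\langle M^{\varphi_\tau}-M\rangle$ grows by at most $Ce^{-2c\tau}$ on each unit interval. Therefore
\[
\Big\|\int_0^Na\,d(M^{\varphi_\tau}-M)\Big\|_2^2\le Ce^{-2c\tau}\sum_{j\ge0}\frac{e^{-2cj}}{q(j+1)}\le C'e^{-2c\tau}\int_0^\infty\frac{e^{-2ct}}{q(t)}\,dt .
\]
For each $x$, the map $\varphi\mapsto\sqrt{\gamma^\varphi(x)}$ is a seminorm. The same bracket bound thus shows that $\sqrt{\gamma^{\varphi_\tau}}$ is Cauchy in $L^2(\mu\,dx)$. Call its limit $\sqrt\gamma$. Since $\langle M^{\varphi_\tau}\rangle_t\to\langle M\rangle_t$ in $L^1$, we get $\langle M\rangle_t=\int_0^t\gamma(X_s)ds$. The same argument with $\varphi-\varphi_\tau$ handles $M^\varphi-M$.
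\end{proof}

\subsection*{Law-Continuity of the Variances}

The functions $\vp$ and $\ve$, and the three functions $\bar v$, are defined by moments and by martingale decompositions under $P_\theta$. So they depend only on that law. To check continuity, let $\theta_j\to\theta$ within a bounded set. By \eqref{lik}, $\Lambda_t^{\theta_j}\to\Lambda_t^\theta$ in every $L^p$, from any starting point. Hence the laws of $O$ converge in total variation. Also, $\mu_T$, $m_T$ and $\int_0^Ta^2q\,p_t\,dt$ converge in $L^1(\R^d)$ for each $T\le\infty$. By \eqref{cs} and generalized dominated convergence, so does $\mu_T^2/m_T$.

For fixed $\varphi$, the functions $\gamma^\varphi$ and $r^\varphi$ converge pointwise and boundedly. Moreover $|\Delta_1|\le C\int_0^Na\,dt$, and the law of this bound does not depend on $\theta$. This proves continuity of $\bar v$ in Theorem~\ref{t3}.

For fixed $\tau$, the functions $\varphi_\tau$ built from $\theta_j$ converge pointwise and have uniformly bounded derivatives of each order. Hence $\gamma^{\varphi_\tau}$ also converges pointwise and boundedly. The expressions \eqref{vv} with $\gamma^{\varphi_\tau}$ in place of $\gamma$ are therefore continuous. By Lemma~\ref{l1}, their square roots converge uniformly to $\sqrt{\vp}$ and $\sqrt{\ve}$. So $\vp$ and $\ve$ are continuous.

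Finally, consider $\bar v$ in Proposition~\ref{p1} and in Theorem~\ref{t1}. Apart from the term $\alpha^2=(\E I^\varphi)^2$, each is a linear combination of means of products of two factors of the form $I^\varphi(O_i)$ or $U(O_i,O_j)$. The squares of these factors are uniformly integrable over bounded sets of $\theta$. For $U$ this follows from Lemma~\ref{l3}. For $I^\varphi$, the contribution of $[0,T]$ has bounded fourth moment, and the remainder is uniformly small in $L^2$ for large $T$ by Assumption~\ref{a2}. Convergence in total variation now gives continuity.

\subsection*{Proof of Lemma \ref{l2}}

\begin{proof}
We may take $B$ closed, hence compact. The set $\mathcal P$ of laws of $O$, for $\theta\in B$, is compact in the Prokhorov metric. The map $B\to\mathcal P$ is a quotient map, so law-continuous functions are continuous on $\mathcal P$. The open sets $\{\bar v<v+\eps\}$ supplied by the hypothesis cover $\mathcal P$.

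By the Lebesgue number lemma, there is $\delta>0$ such that every ball of radius $3\delta$ in $\mathcal P$ lies in one of these sets. Choose a finite $\delta$-net of $\mathcal P$. To each net point attach a sequence of estimators whose open set contains the $3\delta$-ball around that point.

Use the first $\lfloor\sqrt n\rfloor$ observations to select the net point nearest to their empirical law. Apply the attached estimator to the remaining observations, and use $\bar I^0$ for the finitely many $n$ for which this is undefined. With probability tending to one, the selected point is within $3\delta$ of the true law. Each of the finitely many candidates has mean squared error $O(1/n)$, and the two parts of the sample are independent. Hence the limiting normalized risk is at most $v(\theta)+\eps$ for each $\theta\in B$. If the candidates are unbiased, conditioning on the first part of the sample shows that the combined estimator is unbiased on all of $\Theta$.
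\end{proof}

\end{document}
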